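\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eps}{\varepsilon_{\mathrm{mach}}}
\newcommand{\ts}{\tau_{\mathrm{sv}}}
\newcommand{\Ja}{J_{\mathrm{E1}}}
\newcommand{\Jb}{J_{\mathrm{E2}}}
\newcommand{\te}{\widetilde e}
\newcommand{\hu}{\widehat u}
\newcommand{\hU}{\widehat U}

\title{Sharp Error Bounds and Optimal Update Counts\\
for the Incremental Singular Value Decomposition}
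\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incremental singular value decomposition (SVD) compresses a stream of
$n$ columns by discarding small projection residuals and small singular
values. For the batched algorithm with tolerance $\tau$, Zhang bounded the
truncation error by $(\sqrt n+\Jb)\tau$, where $\Jb$ counts the discarded
singular values. His roundoff terms are also linear in $\Jb$, which can
equal $n-1$. We remove this weakness in two steps. First, for the same
algorithm we bound the truncation error by $\sqrt{2n}\,\tau$ on every
stream, in the Frobenius norm, and we determine the exact worst case for
each $n$. We also show that the rounding errors of the long inner products
accumulate only as the square root of the number of basis updates. Second,
we prove that halving the singular value tolerance limits the number of
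basis updates to $16r\log(3B/\tau)$, whenever the columns have norm at
most $B$ and lie within $\tau/2$ of an $r$-dimensional subspace. This
count is independent of $n$ and optimal up to a constant factor. Both
results hold in floating-point arithmetic when $\tau$ is above the
rounding level, and together they give a priori bounds on accuracy and
loss of orthogonality.
\end{abstract}

\section{Introduction}\label{sec:intro}

A truncated singular value decomposition (SVD) is often wanted for a matrix
$U\in\mathbb R^{m\times n}$ that is produced one column at a time and never
stored. Brand's incremental SVD~\cite{Brand02,Brand06} keeps an
approximation $Q\Sigma R^\top$ of the columns read so far and revises it
through the SVD of a small matrix. Fareed et al.~\cite{FSZS} extended the
method to an inner product with weight $W$. In that form it is used to
compress PDE trajectories, for example in optimization~\cite{LSH} and in
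equations with memory~\cite{CZZ}.

Each revision of $Q$ costs some orthogonality, and Brand~\cite{Brand06}
asked how often this loss must be repaired. Zhang~\cite{Zhang} addressed the
question by buffering every column whose projection residual is below a
tolerance $\tau$. The subspace then changes only at the remaining columns,
which we call \emph{events}. An event either raises the rank (branch E1) or
ends by discarding a singular value below $\tau$ (branch E2). Let $\Ja$ and
$\Jb$ count the two kinds, and let $r$ be the numerical rank. Up to
logarithms and factors depending on $W$, the main estimate
of~\cite[Thm.~4.5]{Zhang} states that, with high probability,
\begin{equation}\label{eq:old}
\|U-Q\Sigma R^\top\|_W\le(\sqrt n+\Jb)\,\tau
+O\bigl((r+\Jb)\,r\sqrt m\,\eps\bigr)\,\sigma_1(U).
\end{equation}
The same $O(\cdot)$ term bounds the loss of
orthogonality~\cite[Thm.~4.1]{Zhang}. The rate $\sqrt n\,\tau$ therefore
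needs $\Jb=O(\sqrt n)$, and uniformity of the roundoff in $n$ needs $\Jb$ to
stay bounded. Neither property is guaranteed: a bounded stream in
$\mathbb R^2$ can have $\Jb=n-1$ (Proposition~\ref{prop:events}).

We prove two main theorems that need no assumption of this kind. The first
applies to the algorithm exactly as it is analyzed in~\cite{Zhang}. Let
$T_p$ be the number of buffered columns and $N=1+\Ja+\Jb$. Let $\gamma$ bound
the relative error of computing projection coefficients and norms, and let
$\beta$ bound that of the other local operations. If $\tau$ is above the
rounding level, then
\begin{equation}\label{eq:new1}
\|U-Q\Sigma R^\top\|_{F,W}\le
\underbrace{\bigl(\sqrt{T_p}+\sqrt{\Jb}\,\bigr)\tau}_{\le\sqrt{2n}\,\tau}
+\,C\bigl(\sqrt N\gamma+N\beta\bigr)\|U\|_{F,W}
\end{equation}
(Theorem~\ref{thm:acc}). The truncation term cannot be lowered for any
$T_p,\Jb\ge1$, even in the operator norm (Proposition~\ref{prop:sharp}).
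Thus the true worst case is asymptotic to $\sqrt{2n}\,\tau$. The only local
error that involves sums of length $m$ is $\gamma$, and it is multiplied by
$\sqrt N$ instead of $N$.

The second theorem bounds $N$. Suppose that singular values are discarded
only below $\tau/2$, and that the columns have norm at most $B\ge\tau$ and
lie within $\tau/2$ of a subspace of dimension $r$. For instance, $r$ may be
the numerical rank at tolerance $\tau/2$. Then, again for $\tau$ above the
rounding level,
\begin{equation}\label{eq:new2}
\Ja+\Jb\le16\,r\log(3B/\tau)
\end{equation}
(Theorem~\ref{thm:main}). The truncation error is then at most
$(\sqrt n+2\sqrt{r\log(3B/\tau)})\,\tau$, and the amplification of local
rounding errors is independent of $n$. The order of \eqref{eq:new2} is
optimal, and no bound independent of $n$ holds without a gap between the two
tolerances. For Brand's question this means that $O(r\log(3B/\tau))$
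reorthogonalizations of a single vector suffice for the whole stream.

Section~\ref{sec:background} states the algorithm and the rounding model.
Section~\ref{sec:analysis} proves \eqref{eq:new1}, and
Section~\ref{sec:count} proves \eqref{eq:new2}; each begins with the closest
earlier work. Section~\ref{sec:sharp} gives the extremal streams.

\section{Batched incremental SVD and its rounding errors}
\label{sec:background}

\subsection{Notation}

The data space $\mathbb R^m$ carries the norm $\|x\|_W=(x^\top Wx)^{1/2}$,
where $W$ is symmetric positive definite. For a matrix with columns in this
space, put $\|X\|_W=\|W^{1/2}X\|_2$ and $\|X\|_{F,W}=\|W^{1/2}X\|_F$, so that
$\|X\|_W\le\|X\|_{F,W}$. The data matrix is $U=[u_1\mid\cdots\mid u_n]$ with
$u_1\ne0$, and $\sigma_i(U)$ is the $i$-th singular value of $W^{1/2}U$. The
Kolmogorov widths of its columns are
\[
w_r(U)=\min_{\dim S\le r}\ \max_j\ \dist_W(u_j,S).
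\]
Taking for $S$ a dominant singular subspace shows that
$w_r(U)\le\sigma_{r+1}(U)$. Throughout, $B$ is a number with $B\ge\tau$ and
$B\ge\max_j\|u_j\|_W$, and $\log$ is the natural logarithm.

The letters $c$ and $C$ denote sufficiently small and sufficiently large
positive absolute constants. In proofs, $O(x)$ is a scalar, vector or matrix
whose operator norm is at most an absolute constant times $x$. No
higher-order terms are dropped.

\subsection{The algorithm}

We use the algorithm of~\cite{Zhang} with the second Gram--Schmidt pass
performed at every event, as the theorems of that paper assume. As
in~\cite{FS,LSH}, the tolerance $\ts\ge0$ for singular values may differ from
the projection tolerance $\tau>0$. The choice in~\cite{Zhang} is $\ts=\tau$.

\begin{alg}\label{alg}
Start with $\Sigma=\|u_1\|_W$, $Q=u_1/\Sigma$, $R=1$ and an empty buffer $V$.
For $j=2,\dots,n$, do the following.
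\begin{enumerate}
\item Compute $d=Q^\top Wu_j$, $e=u_j-Qd$ and $p=\|e\|_W$.
\item If $p<\tau$, append $d$ to $V$ and go to the next column.
\item If $V$ is not empty, flush it: compute a thin SVD
$[\Sigma\mid V]=A\Sigma'G^\top$, set
\[
Q\gets QA,\quad\Sigma\gets\Sigma',\quad R\gets\diag(R,I)G,\quad
d\gets A^\top d,
\]
and empty $V$.
\item Compute $z=e/p$, $h=Q^\top Wz$, $z'=z-Qh$ and $\te=z'/\|z'\|_W$.
\item Compute an SVD
$\bigl[\begin{smallmatrix}\Sigma&d\\0&p\end{smallmatrix}\bigr]
=A\Sigma'G^\top$, with smallest singular value $\mu$, and set
\[
Q\gets[Q\mid\te]A,\quad\Sigma\gets\Sigma',\quad R\gets\diag(R,1)G.
\]
\item If $\mu\ge\ts$, keep all triplets (E1). Otherwise delete the last one
(E2).
\end{enumerate}
Flush any remaining buffer and return $Q,\Sigma,R$.
\end{alg}

Write $p_j$ and $\mu_j$ for the computed values of $p$ and $\mu$ at column
$j$. Let $\mathcal S$ index the buffered columns, $\mathcal E$ the events (the
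columns that reach line~3), and $\mathcal T\subset\mathcal E$ the (E2) events.
Put
\[
T_p=|\mathcal S|,\qquad\Jb=|\mathcal T|,\qquad
J=|\mathcal E|=\Ja+\Jb,\qquad N=J+1.
\]
The returned rank is $k=1+\Ja\le N$. A run computes at most $2J+1\le2N$ local
SVDs.

\subsection{The rounding model}\label{sec:model}

We assume that the operations of the run satisfy the following normwise
bounds for some $\beta,\gamma\ge0$.
\begin{description}
\item[(M1) Long sums.]
$\|\fl(Q^\top Wx)-Q^\top Wx\|_2\le\gamma\|Q\|_W\|x\|_W$ and
$|\fl(\|x\|_W)-\|x\|_W|\le\gamma\|x\|_W$.
\item[(M2) Short sums.] The products in lines 3 and 5 satisfy
$\|\fl(Z_1Z_2)-Z_1Z_2\|\le\beta\|Z_1\|\|Z_2\|$. Also
\[
\|\fl(x-Qd)-(x-Qd)\|\le\beta(\|x\|+\|Q\|\|d\|),\qquad
\|\fl(x/p)-x/p\|\le\beta\|x/p\|.
\]
Here $\|\cdot\|$ is $\|\cdot\|_W$ in the data space and $\|\cdot\|_2$
elsewhere.
\item[(M3) Local SVDs.] For the computed factors
$\widehat A,\Sigma',\widehat G$ of a local matrix $Y$, there are an orthogonal
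$A$ and a matrix $G$ with orthonormal columns such that
\[
\|\widehat A-A\|_2\le\beta,\qquad\|\widehat G-G\|_2\le\beta,\qquad
\|A\Sigma'G^\top-Y\|_F\le\beta\|Y\|_F.
\]
\end{description}
Exact arithmetic is the case $\beta=\gamma=0$. For $W=I$, the standard
estimates~\cite[Ch.~3]{Higham} give (M1) with $\gamma=O(m\sqrt k\,\eps)$ and
(M2) with $\beta=O(k^2\eps)$. A general weight adds factors depending on $W$.
Condition (M3) is backward stability of the SVD routine. It is also assumed
in~\cite{Zhang}, with a constant independent of the buffer length. If the
constant of a particular routine grows with that length, the growth enters
our bounds through $\beta$.

The model is unchanged when every data-space vector $x$ is replaced by
$W^{1/2}x$ and $W$ by $I$. \emph{We therefore take $W=I$ in all proofs.}

\section{Forward error analysis}\label{sec:analysis}

Fareed and Singler~\cite{FS} bound the exact-arithmetic error by the sum of
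all discarded quantities. Li, Singler and He~\cite[Thm.~6]{LSH} and
Staykov~\cite[Prop.~1]{Staykov} give such sums in the Frobenius norm.
Zhang~\cite{Zhang} adds the projection residuals in squares, but the singular
values linearly. Sums of squares of discarded singular values are familiar
from the fixed-rank scheme of Chahlaoui, Gallivan and Van Dooren~\cite{CGV},
who also study its rounding errors, and from hierarchical POD~\cite{HLR}; see
also~\cite{DLKP}. We use the orthogonality behind those results, and carry it
through both kinds of truncation and through roundoff.

Unlike~\cite{Zhang}, we do not compare the computed factors with those of an
exact run, since the two runs may take different branches. Set
\[
\omega_N=\sqrt N\,\gamma+N\beta .
\]
In this section, the requirement that $\tau$ be above the rounding level is
\begin{equation}\label{eq:H}
\sqrt N\,\omega_N\,B\le c\,\tau .
\end{equation}
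It implies $\omega_N\le c$, and it is void in exact arithmetic.

\subsection{Orthogonality of the computed factors}

\begin{thm}\label{thm:orth}
Assume {\rm(M1)--(M3)} and \eqref{eq:H}. Then line~4 never divides by zero.
Every left basis $Z$ formed during the run, including the matrices
$[Q\mid\te]$, and every right factor $R$ satisfy
\[
\|I-Z^\top WZ\|_2\le C\omega_N,\qquad\|I-R^\top R\|_2\le CN\beta .
\]
\end{thm}

The proof needs a form of the ``twice is enough'' principle~\cite{GLRE}. We
prove it here, because the basis is rotated between the two passes.

\begin{lem}\label{lem:local}
There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following
property. Suppose that $\|I-Q^\top Q\|_2\le\alpha$ when a column $u$ arrives,
where $\beta+\gamma\le\alpha\le c_0\tau/B$. If $u$ is buffered, then
\begin{equation}\label{eq:buf}
\|u-Qd\|\le p+C_0\alpha\|u\|.
\end{equation}
If $u$ is an event, let $Q_+,d_+$ be the values of $Q,d$ after line~3. Then
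$z'\ne0$ and
\begin{align}
\|Q_+^\top\te\|+\bigl|1-\|\te\|^2\bigr|
&\le C_0(\beta+\gamma+\alpha^2B/\tau),\label{eq:border}\\
\|u-Q_+d_+-p\te\|&\le C_0\alpha\|u\|.\label{eq:ev}
\end{align}
\end{lem}

\begin{proof}
\emph{First pass.} Since $\alpha\le1$, we have $\|Q\|\le2$, and $d,e,p$ are
$O(\|u\|)$. By (M1) and (M2),
\begin{equation}\label{eq:first}
d=Q^\top u+O(\gamma\|u\|),\qquad e=u-Qd+O(\beta\|u\|),\qquad
p=\|e\|(1+O(\gamma)).
\end{equation}
This gives \eqref{eq:buf}, and also
\[
Q^\top e=(Q^\top u-d)+(I-Q^\top Q)d+O(\beta\|u\|)=O(\alpha\|u\|).
\]

\emph{Flush.} By (M2) and (M3), $Q_+=QA+O(\beta)$ and
$d_+=A^\top d+O(\beta\|u\|)$ with $A$ orthogonal; take $A=I$ if the buffer is
empty. Hence
\[
Q_+^\top e=O(\alpha\|u\|),\qquad I-Q_+^\top Q_+=O(\alpha),\qquad
Q_+d_+=Qd+O(\beta\|u\|).
\]

\emph{Second pass.} Put $\xi=\alpha\|u\|/p$. Then
$\xi\le\alpha B/\tau\le c_0$, and $\alpha=O(\xi)$ because $p=O(\|u\|)$. We
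have $z=e/p+O(\beta)$ and $\|z\|=1+O(\beta+\gamma)$. Therefore
\[
h=Q_+^\top z+O(\gamma)=O(\xi),\qquad z'=z-Q_+h+O(\beta)=z+O(\xi).
\]
For small $c_0$ this gives $\frac12\le\|z'\|\le2$. Moreover,
\[
Q_+^\top z'=(Q_+^\top z-h)+(I-Q_+^\top Q_+)h+O(\beta)
=O(\gamma+\alpha\xi+\beta).
\]
Since $\te=z'/\|z'\|+O(\beta+\gamma)$, we obtain \eqref{eq:border}. We also
obtain $\te=e/p+O(\xi)$, that is, $p\te=e+O(\alpha\|u\|)$. Together with
\eqref{eq:first} and the formula for $Q_+d_+$, this proves \eqref{eq:ev}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Let $\alpha=C_1\omega_N$, with $C_1\ge1$ chosen below, and require
$c\le c_0/C_1$. Then $\beta+\gamma\le\alpha\le c_0\tau/B$. We show by
induction over the successive bases $Z$ that $F=I-Z^\top Z$ has norm at most
$\alpha$. We maintain a splitting $F=F_1+F_2$, and measure $F_1$ in the
Frobenius norm and $F_2$ in the operator norm. Initially $F_2=0$, and $F_1$ is
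a scalar of size $O(\beta+\gamma)$.

\emph{Rotation.} Lines 3 and 5 replace $Z$ by $ZA+O(\beta)$, and hence $F$ by
$A^\top FA+O(\beta)$. Replace $F_1$ by $A^\top F_1A$ and assign the rest to
$F_2$. Then $\|F_1\|_F$ is unchanged and $\|F_2\|_2$ grows by $O(\beta)$.

\emph{Appending $\te$.} Border $F_2$ by zeros and $F_1$ by the new row and
column of $F$. By \eqref{eq:border}, $\|F_1\|_F^2$ grows by at most
$2C_0^2(\beta+\gamma+\alpha^2B/\tau)^2$.

\emph{Deletion.} Pass to principal submatrices. Neither norm grows.

There are at most $2N$ rotations and $N-1$ appended vectors. So if all earlier
bases satisfy the claim, the next one satisfies
\[
\|F\|_2\le C_2\bigl(\sqrt N(\beta+\gamma+\alpha^2B/\tau)+N\beta\bigr)
\le2C_2\omega_N+C_1C_2\,c\,\alpha ,
\]
by \eqref{eq:H}, where $C_2\ge1$ is absolute and independent of $C_1$. With
$C_1=4C_2$ and $c\le1/(2C_1C_2)$, the right side is at most $\alpha$.

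For the right factor, define $\bar R$ by performing the updates of $R$
exactly, along the branches actually taken, with the matrices $G$ of (M3). Its
columns are orthonormal. Each local SVD increases $\|R-\bar R\|_2$ by at most
$O(\beta)(1+\|R-\bar R\|_2)$, and a deletion does not increase it. Since
$N\beta\le c$,
\begin{equation}\label{eq:R}
\|R-\bar R\|_2=O(N\beta),
\end{equation}
and the second claim follows.
\end{proof}

\subsection{Accuracy of the reconstruction}

\begin{thm}\label{thm:acc}
Assume {\rm(M1)--(M3)} and \eqref{eq:H}. For any $\ts\ge0$, the output of
Algorithm~\ref{alg} satisfies
\begin{align}
\|U-Q\Sigma R^\top\|_{F,W}
&\le\Bigl(\sum_{j\in\mathcal S}p_j^2\Bigr)^{1/2}
+\Bigl(\sum_{j\in\mathcal T}\mu_j^2\Bigr)^{1/2}
+C\omega_N\|U\|_{F,W}\label{eq:acc}\\
&\le\sqrt{T_p}\,\tau+\sqrt{\Jb}\,\ts+C\omega_N\|U\|_{F,W}.\notag
\end{align}
The two truncation terms add up to at most $\sqrt{(n-1)(\tau^2+\ts^2)}$. Each
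column of $U-Q\Sigma R^\top$ has $W$-norm at most
$\tau+\sqrt{\Jb}\,\ts+C\omega_N\|U\|_{F,W}$.
\end{thm}

\begin{rem}
To compare the roundoff terms with \eqref{eq:old}, insert the local errors
used in~\cite{Zhang}. There $k$ is identified with $r$, $\beta$ is of order
$r\eps$, and each inner product has error of order $\sqrt m\,\eps$, so that
$\gamma$ is of order $\sqrt{rm}\,\eps$. Theorem~\ref{thm:orth} then lowers the
loss of orthogonality from $Nr\sqrt m\,\eps$ to $(\sqrt{Nrm}+Nr)\eps$. Since
$\|U\|_{F,W}\le\sqrt r\,\sigma_1(U)+\sqrt n\,\tau$, Theorem~\ref{thm:acc}
lowers the coefficient of $\sigma_1(U)\eps$ from $Nr\sqrt m$ to
$r\sqrt{Nm}+Nr^{3/2}$, apart from a relative change $O(\omega_N)$ in
$\sqrt n\,\tau$.
\end{rem}

\begin{rem}
Condition \eqref{eq:H} replaces the hypothesis of~\cite{Zhang} that two
Gram--Schmidt passes succeed. If one assumes instead that $z'\neq0$ and
$\|Q_+^\top W\te\|_2=O(\beta+\gamma)$ at every event, both theorems hold under
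$\omega_N\le c$ alone. Indeed, the last term of \eqref{eq:border} is then
absent, and the estimate $\te=e/p+O(\xi)$ behind \eqref{eq:ev} is trivial for
$\xi\ge c_0$.
\end{rem}

We first record what the run does to $X=Q\Sigma$, the exact product of the
computed factors. Let $\hu_1$ be the initial value of $X$. Let $\hu_j=Qd$ for
$j\in\mathcal S$ and $\hu_j=Q_+d_++p\te$ for $j\in\mathcal E$, using the
quantities computed at column $j$. Put $\hU=[\hu_1\mid\cdots\mid\hu_n]$. By
(M2), Lemma~\ref{lem:local} and Theorem~\ref{thm:orth},
$\|\hu_j\|=O(\|u_j\|)$ and
\begin{equation}\label{eq:uhat}
\|u_j-\hu_j\|\le C\omega_N\|u_j\|+
\begin{cases}p_j,&j\in\mathcal S,\\0,&j\notin\mathcal S.\end{cases}
\end{equation}
Each local SVD \emph{absorbs} a block $H$ of consecutive columns of $\hU$: the
pending buffered columns in a flush, or the event column in line~5.

\begin{lem}\label{lem:step}
Under the hypotheses of Theorem~\ref{thm:acc}, each local SVD replaces $X$ by
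a matrix $X'$ with
\begin{equation}\label{eq:step}
X'G^\top=[X\mid H]+\Delta,\qquad\|\Delta\|_F\le C\beta\|U\|_F,\qquad
\rank\Delta\le2N,
\end{equation}
where $G$ is as in {\rm(M3)}. For $j\in\mathcal T$, line~6 then deletes the
last column $y_j$ of $X'$, and
\begin{equation}\label{eq:y}
\|y_j\|=(1+O(\omega_N))\,\mu_j,\qquad
\sum_{j\in\mathcal T}\|y_j\|^2\le C\|U\|_F^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $Y$ be the local matrix, and let $Z=Q$ in a flush and $Z=[Q_+\mid\te]$ in
line~5. In both cases $[X\mid H]=ZY$ and $X'=(ZA+O(\beta))\Sigma'$. By
Theorem~\ref{thm:orth}, $\|Z\|\le2$ and $\|Y\|_F\le2\|ZY\|_F$. Hence (M3)
gives $\|\Delta\|_F=O(\beta)\|[X\mid H]\|_F$. Both $X'$ and $Z$ have at most
$N$ columns, which gives the rank bound.

It follows that $\|X'\|_F^2\le(1+O(\beta))(\|X\|_F^2+\|H\|_F^2)$. A deletion
lowers $\|X'\|_F^2$ by exactly $\|y_j\|^2$. By induction, at all times
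\[
\|X\|_F^2+\sum_{\text{deleted}}\|y_j\|^2
\le(1+C\beta)^{2N}\sum_{\text{absorbed}}\|\hu_j\|^2=O(\|U\|_F^2).
\]
This proves \eqref{eq:step} and the second part of \eqref{eq:y}. Finally,
$y_j$ is $\mu_j$ times a column of a basis covered by Theorem~\ref{thm:orth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
\emph{Step 1: an invariant.} Let $\hU_\ell$ consist of the columns absorbed so
far, and let $D$ consist of the vectors $y_j$ deleted so far. We claim that
\begin{equation}\label{eq:inv}
\hU_\ell=X\bar R^\top+DP^\top+E,
\end{equation}
where $[\bar R\mid P]$ has orthonormal columns and $\|E\|_F$ is at most the
sum of the norms $\|\Delta\|_F$ incurred so far. This holds initially with
$D,P$ empty and $E=0$.

When a block $H$ is absorbed, put $L=\diag(\bar R,I)$ and
$P_0=\bigl[\begin{smallmatrix}P\\0\end{smallmatrix}\bigr]$. By
\eqref{eq:step},
\begin{align*}
[\hU_\ell\mid H]&=[X\mid H]L^\top+DP_0^\top+[E\mid0]\\
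&=X'(LG)^\top+DP_0^\top+\bigl([E\mid0]-\Delta L^\top\bigr).
\end{align*}
The matrix $[L\mid P_0]$ has orthonormal columns, hence so does
$[LG\mid P_0]$, and $LG$ is the new $\bar R$. A deletion moves the last column
of $X'$ to $D$ and the last column of $\bar R$ to $P$. Both operations
preserve the claim.

\emph{Step 2: the estimate.} At the end of the run,
\[
U-Q\Sigma R^\top=(U-\hU)+DP^\top+E+X(\bar R-R)^\top .
\]
By \eqref{eq:uhat} and Minkowski's inequality, the first term has Frobenius
norm at most $(\sum_{\mathcal S}p_j^2)^{1/2}+C\omega_N\|U\|_F$. By
\eqref{eq:y},
\[
\|DP^\top\|_F=\|D\|_F\le\Bigl(\sum_{\mathcal T}\mu_j^2\Bigr)^{1/2}
+C\omega_N\|U\|_F .
\]
The last two terms have Frobenius norm $O(N\beta\|U\|_F)$, by \eqref{eq:step},
\eqref{eq:R} and $\|X\|_F=O(\|U\|_F)$. This proves \eqref{eq:acc}. The next
assertion follows from $T_p+\Jb\le n-1$ and the Cauchy--Schwarz inequality.
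For a single column, use \eqref{eq:uhat} for the first term and the same
bounds for the other three.
\end{proof}

\section{The number of basis updates}\label{sec:count}

\subsection{The idea}

In exact arithmetic an event multiplies $\det\Sigma$ by $p\ge\tau$, and a
deletion divides it by $\mu<\ts$. If $\ts<\tau$, every (E2) event therefore
increases this volume by a fixed factor. Volume arguments of this type are
classical for greedy reduced bases~\cite{DPW}, and regularized determinants
are a standard tool in online learning and sampling~\cite{APS,CMP}. Related
bounds control the number of points selected from a nearly low-rank
stream~\cite{EMKWZ} and the total change of a maintained subspace~\cite{WZ},
for algorithms designed with those goals.

Two features of Algorithm~\ref{alg} obstruct the usual argument. The stored
matrix loses columns as well as gaining them. It also contains arbitrarily
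many projected columns, which can push its rank far above the numerical rank
of $U$ (Proposition~\ref{prop:rank}). We handle both by tracking the volume
that the \emph{future} events would add to the stored matrix. Buffered columns
can only decrease this quantity, so they drop out of the estimate.

\subsection{A determinant inequality}

Let $U_{\mathcal E}$ and $\hU_{\mathcal E}$ be the $m\times J$ submatrices of
event columns.

\begin{lem}\label{lem:det}
Let $\lambda>0$ and $f(x)=\log(1+x^2/\lambda)$. In exact arithmetic,
\begin{equation}\label{eq:det}
\sum_{j\in\mathcal E}f(p_j)-\sum_{j\in\mathcal T}f(\mu_j)
\le\log\det\bigl(I+\lambda^{-1}U_{\mathcal E}^\top WU_{\mathcal E}\bigr).
\end{equation}
More generally, under {\rm(M1)--(M3)} and \eqref{eq:H},
\begin{multline}\label{eq:detfl}
\sum_{j\in\mathcal E}f\bigl((1-C\omega_N)p_j\bigr)
-\sum_{j\in\mathcal T}f\bigl((1+C\omega_N)\mu_j\bigr)\\
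\le\log\det\bigl(I+\lambda^{-1}\hU_{\mathcal E}^\top W\hU_{\mathcal E}\bigr)
+CJ\beta\sqrt{N/\lambda}\;\|U\|_{F,W}.
\end{multline}
\end{lem}

\begin{proof}
It suffices to prove \eqref{eq:detfl}. At each moment let
$K=\sum\hu_j\hu_j^\top$, summed over the events not yet absorbed, and put
\begin{align*}
\Psi(X,K)&=\log\det(\lambda I+XX^\top+K)-\log\det(\lambda I+XX^\top)\\
&=\log\det\bigl(I+K^{1/2}(\lambda I+XX^\top)^{-1}K^{1/2}\bigr).
\end{align*}
By the second formula, $\Psi$ does not increase when columns are appended to
$X$. Its initial value is therefore at most $\log\det(I+K/\lambda)$, which is
the determinant term in \eqref{eq:detfl}. After the last event $K=0$ and
$\Psi=0$. By Lemma~\ref{lem:step}, the run in between is composed of four
kinds of change.

\emph{Case (a), appending buffered columns.} Passing from $X$ to $[X\mid H]$
with $K$ fixed does not increase $\Psi$.

\emph{Case (b), appending an event column.} The term $\hu_j\hu_j^\top$ moves
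from $K$ to $XX^\top$. The first determinant in the definition of $\Psi$ is
unchanged. The second is multiplied by
\[
1+\hu_j^\top(\lambda I+XX^\top)^{-1}\hu_j
\ge1+\lambda^{-1}\dist(\hu_j,\Range X)^2 .
\]
Here $\Range X\subset\Range Q_+$, and for every $x$, Theorem~\ref{thm:orth}
gives
\[
\|\hu_j-Q_+x\|
=\Bigl\|[Q_+\mid\te]\begin{bmatrix}d_+-x\\p_j\end{bmatrix}\Bigr\|
\ge(1-C\omega_N)p_j .
\]
So $\Psi$ decreases by at least $f((1-C\omega_N)p_j)$.

\emph{Case (c), deleting $y_j$.} Write $X'=[X''\mid y_j]$. The first
determinant does not increase. The second is divided by
\[
1+y_j^\top(\lambda I+X''X''^\top)^{-1}y_j\le1+\|y_j\|^2/\lambda .
\]
By \eqref{eq:y}, $\Psi$ increases by at most $f((1+C\omega_N)\mu_j)$.

\emph{Case (d), passing from $[X\mid H]$ to $X'$.} Since $G^\top G=I$, we have
$\Psi(X',K)=\Psi([X\mid H]+\Delta,K)$. For $M\succeq\lambda I$, the gradient
of $X\mapsto\log\det(M+XX^\top)$ is
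\[
2(M+XX^\top)^{-1}X=2M^{-1/2}(I+\Xi\Xi^\top)^{-1}\Xi,\qquad\Xi=M^{-1/2}X.
\]
Its operator norm is at most $\lambda^{-1/2}$, because $2s/(1+s^2)\le1$. Each
of the two terms of $\Psi$ is thus $\lambda^{-1/2}$-Lipschitz in the nuclear
norm. By \eqref{eq:step}, $\Psi$ changes by at most
\[
2\sqrt{2N/\lambda}\,\|\Delta\|_F=O\bigl(\beta\sqrt{N/\lambda}\,\|U\|_F\bigr).
\]

Case (d) occurs at most $2J$ times up to the end of the last event. Adding all
the changes gives \eqref{eq:detfl}.
\end{proof}

\subsection{Bounds that are uniform in the stream length}

We first state the consequences in exact arithmetic.

\begin{prop}\label{prop:count}
In exact arithmetic, the following hold.
\begin{enumerate}
\item[\rm(a)] If $r\ge1$ and $\ts^2+w_r(U)^2\le(1-\delta)\tau^2$ with
$0<\delta\le1$, then
\[
J\le\frac{4r}{\delta^2}\log\frac{2B^2}{\delta\tau^2}.
\]
\item[\rm(b)] If $\ts\le\theta\tau$ with $\theta<1$, and
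$w_r(U)\le\Lambda(r+1)^{-a}$ for all $r\ge0$ and some $a>0$, then
$J\le C_{a,\theta}(\Lambda/\tau)^{1/a}$.
\item[\rm(c)] If $\ts\le\tau$, then
$k\le1+\sum_i\log_2(1+\sigma_i(U)^2/\tau^2)$.
\end{enumerate}
\end{prop}

\begin{rem}
In (b), $(\Lambda/\tau)^{1/a}$ is the order of the dimension at which the
assumed bound on the widths reaches $\tau$. For algebraic decay the number of
events therefore has that order, without a logarithm. This is the regime that
\cite{Zhang} assumes to be typical.
\end{rem}

\begin{proof}
We may assume $J\ge1$. We start with two elementary facts. If the $J$ columns
of a matrix $H$ have norm at most $b$ and lie within $\eta$ of a subspace of
dimension at most $r$, then
\begin{equation}\label{eq:width}
\log\det(I+\lambda^{-1}H^\top H)
\le r\log\Bigl(1+\frac{Jb^2}{r\lambda}\Bigr)+Jf(\eta).
\end{equation}
Indeed, splitting the columns along the subspace and its orthogonal complement
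gives $\lambda^{-1}H^\top H=M_1+M_2$. These $J\times J$ matrices are positive
semidefinite, their traces are at most $Jb^2/\lambda$ and $J\eta^2/\lambda$,
and $\rank M_1\le r$. Also
\begin{align*}
\det(I+M_1+M_2)&=\det(I+M_1)\det\bigl(I+M_2^{1/2}(I+M_1)^{-1}M_2^{1/2}\bigr)\\
&\le\det(I+M_1)\det(I+M_2).
\end{align*}
The arithmetic--geometric mean inequality now gives \eqref{eq:width}. Second,
for $g>0$,
\begin{equation}\label{eq:solve}
gJ\le r\log\Bigl(1+\frac{Jb^2}{r\lambda}\Bigr)
\quad\Longrightarrow\quad J\le\frac{2r}{g}\log\frac{b^2}{g\lambda}.
\end{equation}
To see this, put $t=gJ/r$ and note that
$e^{t/2}\le(e^t-1)/t\le b^2/(g\lambda)$.

\emph{Proof of (a).} Take $\lambda=\tau^2/\delta$ and $\eta=w_r(U)$. From
$x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we get
\[
f(\tau)-f(\ts)-f(\eta)\ge\delta-\delta^2/2-\delta(1-\delta)=\delta^2/2 .
\]
The left side of \eqref{eq:det} is at least $J(f(\tau)-f(\ts))$. Apply
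\eqref{eq:width} and \eqref{eq:solve} with $b=B$ and $g=\delta^2/2$.

\emph{Proof of (b).} The singular values $s_i$ of $U_{\mathcal E}$ satisfy
$\sum_{i>r}s_i^2\le Jw_r(U)^2$ for every $r$. Taking $r=\lfloor i/2\rfloor$
gives $s_i^2\le J\Lambda^2(2/i)^\nu$, where $\nu=1+2a>1$. With
$\lambda=\tau^2$, inequality \eqref{eq:det} yields
\[
J\log\frac2{1+\theta^2}
\le\int_0^\infty\log\Bigl(1+\frac{J\Lambda^2}{\tau^2}
\Bigl(\frac2x\Bigr)^{\nu}\Bigr)dx
=C_a\Bigl(\frac{J\Lambda^2}{\tau^2}\Bigr)^{1/\nu}.
\]
Raising this to the power $\nu$ bounds $J^{2a}$ by a constant times
$\Lambda^2/\tau^2$.

\emph{Proof of (c).} Take $\lambda=\tau^2$ in \eqref{eq:det}. Each (E1) event
contributes at least $\log2$ to the left side, and each (E2) event contributes
a nonnegative amount. Finally, $\sigma_i(U_{\mathcal E})\le\sigma_i(U)$.
\end{proof}

We can now give a floating-point theorem in which no count produced by the run
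appears.

\begin{thm}\label{thm:main}
Let $\ts\le\tau/2$, and let $r\ge1$ satisfy $w_r(U)\le\tau/2$; the condition
$\sigma_{r+1}(U)\le\tau/2$ is sufficient. Put
\[
N_0=2+\lfloor16r\log(3B/\tau)\rfloor,\qquad
\omega=\sqrt{N_0}\,\gamma+N_0\beta .
\]
Assume that {\rm(M1)--(M3)} hold as long as the basis has at most $N_0$
columns, and that
\begin{equation}\label{eq:H2}
\sqrt{N_0}\,\bigl(\omega B+\beta\|U\|_{F,W}\bigr)\le c\,\tau .
\end{equation}
Then Algorithm~\ref{alg} has at most $16r\log(3B/\tau)$ events, and its output
satisfies
\begin{gather*}
\|I-Q^\top WQ\|_2\le C\omega,\qquad\|I-R^\top R\|_2\le CN_0\beta,\\
\|U-Q\Sigma R^\top\|_{F,W}
\le\Bigl(\sqrt n+2\sqrt{r\log(3B/\tau)}\Bigr)\tau+C\omega\|U\|_{F,W}.
\end{gather*}
The last bound holds for each single column of the error with $1$ in place of
$\sqrt n$.
\end{thm}

\begin{rem}
The stream length enters \eqref{eq:H2} only through $\beta\|U\|_{F,W}$ and
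through any dependence of $\beta$ itself on the buffer length. The quantity
$\beta\|U\|_{F,W}$ is the size of error that (M3) allows in a computed
singular value, so $\tau$ must exceed it for the test in line~6 to be
meaningful.
\end{rem}

\begin{proof}
Suppose that there are more than $16r\log(3B/\tau)$ events, hence at least
$N_0-1$. Cut the stream just after event number $N_0-1$. The shortened stream
satisfies all the hypotheses and has $N=N_0$, so \eqref{eq:H} holds for it.

By \eqref{eq:uhat} and \eqref{eq:H2}, the columns of $\hU_{\mathcal E}$ have
norm at most $(1+O(c))B$ and lie within $(\frac12+O(c))\tau$ of a subspace of
dimension at most $r$. Take $\lambda=\tau^2/2$, so that $f(\tau)=\log3$ and
$f(\tau/2)=\log\frac32$. By \eqref{eq:H2}, $\omega\le c$ and the last term of
\eqref{eq:detfl} is $O(c)J$. Combining \eqref{eq:detfl} with \eqref{eq:width}
gives
\[
J\bigl(\log3-2\log\tfrac32-O(c)\bigr)
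\le r\log\Bigl(1+\frac{J(1+O(c))B^2}{r\lambda}\Bigr).
\]
Now $\log3-2\log\frac32=\log\frac43>\frac14$. For small $c$ we may therefore
apply \eqref{eq:solve} with $g=\frac14$ and $b^2=\frac98B^2$. This yields
\[
N_0-1=J\le8r\log(9B^2/\tau^2)=16r\log(3B/\tau),
\]
contrary to the definition of $N_0$.

The full run thus has $J\le16r\log(3B/\tau)$ and $N<N_0$, and it satisfies
\eqref{eq:H}. The remaining claims follow from Theorems~\ref{thm:orth}
and~\ref{thm:acc}, because $\sqrt{\Jb}\,\ts\le2\sqrt{r\log(3B/\tau)}\,\tau$.
\end{proof}

\section{Sharpness of the theoretical results}\label{sec:sharp}

All constructions in this section use $W=I$ and exact arithmetic.

\subsection{The truncation bound is sharp}

The example in~\cite[Sec.~5.2.2]{Zhang} has no (E2) events and approaches
$\sqrt n\,\tau$. It shows that the leading term in Theorem~\ref{thm:main}
cannot be reduced. With equal tolerances the error can be larger, because the
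two kinds of truncation can reinforce each other completely.

\begin{prop}\label{prop:sharp}
Let $\ts=\tau$ and $T,J\ge1$. Over all streams in $\mathbb R^2$ of length
$1+T+J$ with $T_p=T$ and $\Jb=J$,
\[
\sup\|U-Q\Sigma R^\top\|_2=(\sqrt T+\sqrt J)\,\tau .
\]
Consequently, for $m\ge2$ and $n\ge3$, the supremum of the error over all
streams of length $n$, in either the operator or the Frobenius norm, is
\[
\Bigl(\sqrt{\lfloor(n-1)/2\rfloor}+\sqrt{\lceil(n-1)/2\rceil}\Bigr)\tau .
\]
\end{prop}

\begin{proof}
Theorem~\ref{thm:acc} gives the upper bounds, and the second statement follows
from the first by maximizing over $T+J=n-1$.

\emph{One rotation.} Suppose that $X=\sigma q$ with $q\in\mathbb R^2$ a unit
vector, and let $0<\mu<\sigma<\sigma'$. Define $\vartheta\in(0,\pi/2)$ by
\begin{equation}\label{eq:angle}
\sin^2\vartheta=\frac{\sigma^{-2}-\sigma'^{-2}}{\mu^{-2}-\sigma'^{-2}}.
\end{equation}
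Let $q'$ be $q$ rotated clockwise by $\vartheta$, and put
$M=\sigma'^2q'q'^\top+\mu^2(I-q'q'^\top)$. By \eqref{eq:angle},
$\sigma M^{-1/2}q$ is a unit vector. Choose a unit vector $v$ orthogonal to it
and set $u=M^{1/2}v$. Then $\sigma^2qq^\top+uu^\top=M$. So $[\sigma q\mid u]$
has singular values $\sigma',\mu$ and leading left singular vector $q'$.
Comparing determinants shows that $u$ has residual $p=\mu\sigma'/\sigma$. If
$\mu<\tau\le p$, then $u$ causes an (E2) event, which projects all stored
columns orthogonally onto the line through $q'$.

\emph{Construction.} Fix $b\in(0,1)$ so close to $1$ that $b^2\ge1-b/J$, and
let $L>\tau$. Start with $u_1=(\tau,0)^\top$ and $T$ copies of
$(a,b\tau)^\top$, where $a>0$ and $\tau^2+Ta^2=L^2$. The copies are buffered
and stored as $(a,0)^\top$, and the flush gives $\Sigma=L$. Now perform $J$
rotations with $\mu=b\tau$ and successive singular values
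\[
s_i=L(1-bi/J)^{-1/2},\qquad i=0,\dots,J.
\]
Since $s_{i-1}^2/s_i^2\le1-b/J\le b^2$, each residual $b\tau s_i/s_{i-1}$ is
at least $\tau$. All $J$ columns are therefore (E2) events.

\emph{Outcome.} Let $\vartheta_i$ be the angles and $\varphi$ their sum. As
$L\to\infty$, \eqref{eq:angle} gives $L\vartheta_i\to b\tau\sqrt{b/J}$, so
$L\varphi\to b^{3/2}\tau\sqrt J$. Each buffered column is finally represented
by $a(\prod_i\cos\vartheta_i)(\cos\varphi,-\sin\varphi)^\top$. The second row
of the error thus has norm at least
\[
\sqrt T\Bigl(b\tau+a\sin\varphi\prod_i\cos\vartheta_i\Bigr)
\longrightarrow b\tau\sqrt T+b^{3/2}\tau\sqrt J ,
\]
because $a\sqrt T/L\to1$. Let $b\to1$.
\end{proof}

\subsection{The number of updates is optimal}

\begin{prop}\label{prop:events}
{\rm(a)} If $\ts\ge\tau$, then for every $n$ there is a stream in
$\mathbb R^2$ with $B=\sqrt2\,\tau$ and $\Jb=n-1$.

{\rm(b)} For all integers $r,L\ge1$ there is a stream of $rL$ columns with
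$B=2^{L-1}\tau$ and $\sigma_{r+1}(U)\le\tau/2$, in which every column has
distance $\tau$ from the span of its predecessors. On this stream
$J=r\log_2(2B/\tau)-1$ for every $\ts$.
\end{prop}

\begin{proof}
(a) Start with $u_1=(\tau,0)^\top$. When the state is $Q=q$, $\Sigma=\sigma$,
supply $\tau(q+q^\perp)$, where $q^\perp$ is a unit vector orthogonal to $q$.
Then $p=\tau$, and the local matrix
$Y=\bigl[\begin{smallmatrix}\sigma&\tau\\0&\tau\end{smallmatrix}\bigr]$ has
$\mu=\sigma\tau/\|Y\|_2<\tau$.

(b) Let $\eta=\tau/2$, let $s,z_1,\dots,z_L$ be orthonormal, and put
$u_i=a_is+\eta z_i$ with $a_i=\sqrt3\,2^{i-1}\eta$. The Gram matrix of the
first $j$ columns is $\eta^2I+aa^\top$ with $a=(a_1,\dots,a_j)^\top$. Its
eigenvalues are $4^j\eta^2$, once, and $\eta^2$, $j-1$ times. Its determinant
is $\tau^{2j}$, so each successive distance equals $\tau$. The whole block has
one singular value $2^{L-1}\tau$, and the others equal $\tau/2$. Concatenate
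$r$ such blocks in mutually orthogonal subspaces. Since $\Range Q$ lies in the
span of the earlier columns, every column after the first is an event.
\end{proof}

Part (a), together with Proposition~\ref{prop:count}(a) for $r=m$, shows that
for fixed $m\ge2$ and $B\ge\sqrt2\,\tau$ the number of events is bounded
independently of $n$ \emph{if and only if} $\ts<\tau$. Part (b) is not
specific to Algorithm~\ref{alg}. It applies to any method that keeps its
subspace inside the span of the columns read and at distance less than $\tau$
from the latest one.

\subsection{The computed rank can exceed the numerical rank}

The roundoff term in \eqref{eq:old} is derived in~\cite{Zhang} using
$\Ja\le r$. That inequality can fail, which is why we have bounded $\Ja$ as
well as $\Jb$. For equal tolerances, Proposition~\ref{prop:count}(c) is a
valid substitute.

\begin{prop}\label{prop:rank}
Let $\ts=\tau$ and $\eta>0$. There are streams with $\sigma_2(U)\le\eta$ on
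which $\Ja$ is arbitrarily large.
\end{prop}

\begin{proof}
Let $s,z_1,z_2,\dots$ be orthonormal, and start with $u_1=\tau s+\eta z_1$. We
maintain that $\Sigma\succeq\tau I$ and that $\Range Q$ is spanned by vectors
$a_1s+\eta z_1,\dots,a_is+\eta z_i$. Then $s\notin\Range Q$, and we may put
$a=2\tau/\dist(s,\Range Q)$. Supply $16$ copies of $as/4$, followed by
$as+\eta z_{i+1}$.

Let $d=aQ^\top s$. The copies have residual $\tau/2$ and are buffered with
coefficients $d/4$. The last column has coefficients $d$ and residual
$p\ge2\tau$. For the local matrix $Y$ in line~5, $YY^\top$ is orthogonally
similar to the matrix of the quadratic form
\[
(x,t)\mapsto\|\Sigma x\|^2+(d^\top x)^2+(d^\top x+pt)^2
\ge\tau^2\|x\|^2+\tfrac12p^2t^2\ge\tau^2(\|x\|^2+t^2),
\]
where $\Sigma$ and $d$ are taken before the flush. So the event is (E1) and
the invariant persists. Finally, $U$ is a rank-one matrix plus a matrix whose
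nonzero columns are orthogonal and have norm $\eta$. Hence
$\sigma_2(U)\le\eta$.
\end{proof}

\section*{Conclusion}

With a single tolerance, the batched incremental SVD has worst-case truncation
error asymptotic to $\sqrt{2n}\,\tau$, and it may update its basis at every
column. Halving the singular value tolerance reduces the worst-case number of
updates to the optimal order $r\log(3B/\tau)$. The leading error term is then
$\sqrt n\,\tau$, and local rounding errors are amplified by a factor
independent of the stream length.

Two questions remain. We have not determined the exact range of $\ts$ and
$w_r(U)$ in which the number of events is bounded independently of both $m$
and $n$. It would also be useful to know whether a probabilistic model of the
local SVDs reduces the term $N\beta$ to $\sqrt N\beta$.

\begin{thebibliography}{99}\small

\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
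Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{Brand02} M.~Brand.
Incremental singular value decomposition of uncertain data with missing
values. In \emph{European Conference on Computer Vision}, 2002.

\bibitem{Brand06} M.~Brand.
Fast low-rank modifications of the thin singular value decomposition.
\emph{Linear Algebra Appl.}, 415:20--30, 2006.

\bibitem{CGV} Y.~Chahlaoui, K.~Gallivan, and P.~Van Dooren.
Recursive calculation of dominant singular subspaces.
\emph{SIAM J. Matrix Anal. Appl.}, 25:445--463, 2003.

\bibitem{CZZ} G.~Chen, Y.~Zhang, and D.~Zuo.
Incremental SVD compression for nonlinear Oldroyd equations with general
memory kernels. arXiv:2604.20751, 2026.

\bibitem{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling. In \emph{APPROX/RANDOM}, 2016.

\bibitem{DLKP} S.~De, Z.~Li, H.~Kolla, and E.~T. Phipps.
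Efficient computation of Tucker decomposition for streaming scientific data
compression. arXiv:2308.16395, 2023.

\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
Greedy algorithms for reduced bases in Banach spaces.
\emph{Constr. Approx.}, 37:455--466, 2013.

\bibitem{EMKWZ} H.~Esfandiari, V.~Mirrokni, P.~Kacham, D.~P. Woodruff, and
P.~Zhong. High-dimensional geometric streaming for nearly low rank data.
arXiv:2406.02910, 2024.

\bibitem{FS} H.~Fareed and J.~R. Singler.
Error analysis of an incremental POD algorithm for PDE simulation data.
arXiv:1803.06313, 2018.

\bibitem{FSZS} H.~Fareed, J.~R. Singler, Y.~Zhang, and J.~Shen.
Incremental proper orthogonal decomposition for PDE simulation data.
\emph{Comput. Math. Appl.}, 75:1942--1960, 2018.

\bibitem{GLRE} L.~Giraud, J.~Langou, M.~Rozlo\v zn\'\i k, and J.~van den Eshof.
Rounding error analysis of the classical Gram--Schmidt orthogonalization
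process. \emph{Numer. Math.}, 101:87--100, 2005.

\bibitem{Higham} N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition,
2002.

\bibitem{HLR} C.~Himpe, T.~Leibner, and S.~Rave.
Hierarchical approximate proper orthogonal decomposition.
arXiv:1607.05210, 2016.

\bibitem{LSH} X.~Li, J.~R. Singler, and X.~He.
Incremental data compression for PDE-constrained optimization with a data
assimilation application. arXiv:2404.09323, 2024.

\bibitem{Staykov} S.~Staykov.
Incremental SVD for large-scale dynamic matrices: accuracy, subspace
stability, refresh strategies, and financial factor-based risk models.
arXiv:2605.24514, 2026.

\bibitem{WZ} D.~P. Woodruff and S.~Zhou.
Consistent low-rank approximation. arXiv:2603.02148, 2026.

\bibitem{Zhang} Y.~Zhang.
An improved incremental singular value decomposition and new error bounds.
arXiv:2204.05398, 2022; version of May 2026.

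\end{thebibliography}
\end{document}
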